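Claude

*Autonomous unpublished manuscript*

UDC 519.8

MATHEMATICS

# POSITIVE STEP LENGTHS LEAD MULTIPLICATIVE WEIGHTS TO ALMOST ANY NASH EQUILIBRIUM OF A GAUSSIAN GAME WITH MANY PLAYERS

**Abstract.** Each player of a finite game uses multiplicative weights. A coordinator who knows the game chooses only the players' positive step lengths. Let the payoffs be independent standard normal variables, the number of actions be fixed, and the number $N$ of players grow. We prove that, with probability tending to one, every Nash equilibrium in which at least $C\log N$ players randomize can be made locally stable and is the geometric limit of play from the uniform profile. These are all but a vanishing fraction of the equilibria, and the order $\log N$ is sharp. We also give exact criteria of local stabilizability for regular equilibria with two randomizing players, and for generic equilibria in which nobody uses more than two actions.

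**1°. Statement of the problem.** Dem'yanov [1] sought saddle points of strictly concave-convex functions by moving each player in his own direction of improvement, with the ratio of the two steps depending on the current point. State-dependent steps reappeared in the "win or learn fast" rule of Bowling and Veloso [2], who proved convergence for two players with two actions each (see also [3]). We ask which equilibria of a general finite game this device can produce.

Let there be $N$ players with $m\ge2$ actions each. For a profile $x=(x_1,\dots,x_N)$ of mixed strategies, let $v_i(x)\in\mathbb R^m$ be the vector of expected payoffs of the actions of player $i$. It does not depend on $x_i$. The method of multiplicative weights is

$$x_i^{k+1}(s)=\frac{x_i^k(s)\exp(\eta_i^k\,v_i(x^k)(s))}{\sum_{s'}x_i^k(s')\exp(\eta_i^k\,v_i(x^k)(s'))}.\tag{1}$$

In the continuous limit with equal steps, only strict, hence pure, equilibria are asymptotically stable ([4, 5]). Even in bilinear saddle problems, no prescribed schedule of nonnegative steps makes the gradient method converge from all initial points [6]. Convergence or controllability has been obtained with negative steps [6], with auxiliary state variables [7], and with a controller who takes part in the game [8]. In random games with many players, best replies can reach the pure equilibria [9], but on average there is only one of these. Here only the positive numbers $\eta_i^k$ are at our disposal, and the targets are mixed.

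We call an equilibrium $x^*$ **stabilizable** if there are a neighborhood $U$ of $x^*$ and numbers $\varepsilon,h_0,C,c>0$ such that, for all $0<h\le h_0$ and $x^0\in U$, some steps $\eta_i^k\in[\varepsilon h,h]$ give

$$|x^k-x^*|\le Ce^{-chk}|x^0-x^*|,\qquad k\ge0.\tag{2}$$

We call $x^*$ **accessible** if for every neighborhood $U$ of it there are $\varepsilon,h_0,T>0$ such that, for all $0<h\le h_0$, some steps in $[\varepsilon h,h]$ lead from the uniform profile into $U$ within $T/h$ iterations. A player **mixes** if he uses more than one action.

**Theorem 1.** *Fix $m\ge2$, and let all $Nm^N$ payoffs be independent standard normal variables. There is a constant $C_0=C_0(m)$ such that the following hold with probability tending to one as $N\to\infty$.*

*(a) Every Nash equilibrium is accessible.*

*(b) Every equilibrium in which at least $C_0\log N$ players mix is stabilizable.*

*(c) The remaining equilibria form a fraction at most $\exp(-N^{1/3})$ of all equilibria.*

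*(d) Some equilibrium in which $\lfloor\frac12\log_2N\rfloor$ players mix is not stabilizable.*

**Corollary.** *On the same event, let $x^*$ be any equilibrium as in (b). There are $\varepsilon,C,c>0$, depending on the game and on $x^*$, such that for every sufficiently small $h$ the method (1), started at the uniform profile with suitable steps in $[\varepsilon h,h]$, satisfies $|x^k-x^*|\le Ce^{-chk}$.*

The steps depend on the whole game, so there is no conflict with the impossibility theorem for uncoupled dynamics [10]. We give no bound on $\varepsilon$ or on the time needed, and do not claim an efficient way of computing equilibria.

Sections 2°–5° concern individual games. Parts (b)–(d) are proved in 6°, and part (a) in 7°–8°.

**2°.** Let $x^*$ be an equilibrium with supports $S_i$. Let $E_i$ be the space of vectors supported on $S_i$ with zero sum, $d_i=\dim E_i$, and $Q_i:\mathbb R^m\to E_i$ the orthogonal projection. Put $E=\bigoplus E_i$, with coordinate projections $P_i$. The matrix $H_i=\operatorname{diag}x_i^*-x_i^*x_i^{*\top}$ is invertible on $E_i$. Define $J:E\to E$ by

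$$(Ju)_i=H_iQ_i\,Dv_i(x^*)u .$$

Its diagonal blocks $J_{ii}$ vanish. The equilibrium is **regular** if $J$ is invertible and every unused action is strictly worse than the used ones. In almost every game the equilibria are finite in number and all regular [11].

On the face containing $x^*$, the linearized continuous form of (1) is

$$\dot u=\sum_i\omega_i(t)P_iJu,\qquad\omega_i(t)\ge0.\tag{3}$$

Since $(P_iJ)^2=0$, player $i$ acting alone produces the map

$$u\mapsto u+tP_iJu,\qquad t\ge0,\tag{4}$$

which we call a **move** of length $t$. Write $u\rightsquigarrow u'$ if $u'$ is a limit of points obtained from $u$ by finitely many moves. This relation is transitive, because moves are continuous. Call $J$ **contractible** if $u\rightsquigarrow0$ for every $u$.

**Lemma 1.** *A regular equilibrium is stabilizable if and only if $J$ is contractible.*

*Proof.* As coordinates take $u=(Q_i(x_i-x_i^*))_i$ and the vector $\zeta$ of probabilities of the unused actions. The point $x^*$ is fixed by (1) for all steps. Hence, near $x^*$ and for steps at most $h$,

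$$u^{k+1}=u^k+\sum_i\eta_i^kP_iJu^k+O(h)\big(|\zeta^k|+|u^k|^2+h|u^k|\big).\tag{5}$$

By Jensen's inequality in the denominator of (1), each component of $\zeta$ belonging to player $i$ is multiplied by at most $e^{-\gamma\eta_i^k}$, with a fixed $\gamma>0$.

Let $J$ be contractible. By compactness of the unit sphere, there are finitely many sequences of moves such that every $u$ is taken by one of them to a vector of norm at most $|u|/4$. Regard them as controls in (3) with values 0 and 1 on a common interval $[0,T]$. Replace the value 0 by $\varepsilon$. For small $\varepsilon$ the bound becomes $|u|/3$.

Choose the control according to the current $u$, and perform $\lceil T/h\rceil$ iterations with steps $h\omega_i(kh)$. For small $h$ and $x$ near $x^*$, formula (5) and Gronwall's inequality give new coordinates with

$$|u'|\le\tfrac12|u|+C|\zeta|,\qquad|\zeta'|\le e^{-\gamma\varepsilon T}|\zeta| .$$

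The intermediate coordinates are $O(|u|+|\zeta|)$, uniformly in $h$. For a large constant $R$, the quantity $|u|+R|\zeta|$ therefore decreases by a fixed factor. Repetition gives (2).

Conversely, assume (2). Take $x^0=x^*+\tau u$ and $k=\lceil T/h\rceil$, and let $\tau\to0$ along a sequence for which the first $k$ steps converge. We obtain a product of $k$ matrices $I+\sum_i\eta_iP_iJ$ that takes $u$ to a vector of norm at most $Ce^{-cT}|u|$. Each factor differs by $O(h^2)$ from a product of moves. Letting $h\to0$ and then $T\to\infty$ gives $u\rightsquigarrow0$. ∎

From here until the end of 5° we disregard the players who do not mix.

**3°.** Let exactly two players mix. If $J$ is invertible, then $d_1=d_2=d$. In general, call two mixing players $i,j$ an **opposed pair** if $d_i=d_j$ and the eigenvalues of $J_{ij}J_{ji}$ are real, negative and simple.

**Theorem 2.** *A regular equilibrium with exactly two mixing players is stabilizable if and only if they form an opposed pair.*

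*Proof.* Put $M=J_{12}J_{21}$, $p=u_1$, $q=J_{12}u_2$. The moves are $p\mapsto p+tq$ and $q\mapsto q+tMp$.

For necessity, it is enough to find a quadratic form that is positive somewhere and never decreases under moves.

Suppose $\ell M=\lambda\ell$ with $\ell\ne0$ and $\lambda\notin(-\infty,0]$; take $\ell$ real if $\lambda$ is real. Let $\kappa$ be the complex conjugate of the principal root $\sqrt\lambda$. The two moves increase $\operatorname{Re}(\kappa\,\overline{\ell p}\,\ell q)$ by $t\operatorname{Re}\kappa\,|\ell q|^2$ and $t\operatorname{Re}(\kappa\lambda)|\ell p|^2$. Both increments are nonnegative.

Suppose $\lambda<0$ is multiple. Choose independent real rows with $\ell_1M=\lambda\ell_1$ and $\ell_2M=\lambda\ell_2+\kappa\ell_1$, where $\kappa\in\{0,1\}$. The form $(\ell_1p)(\ell_2q)-(\ell_2p)(\ell_1q)$ is preserved by the first move, and the second adds $t\kappa(\ell_1p)^2$ to it.

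For sufficiency we use the recurrence argument of geometric control theory ([12]). An eigenbasis of $M$ splits $E$ into $d$ planes, which we call **modes**. On the mode of $\lambda_r$, the generators $X_1,X_2$ of the moves act as

$$\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad\begin{pmatrix}0&0\\\lambda_r&0\end{pmatrix}.$$

Let $\mathcal S$ be the closed semigroup generated by the moves. By Trotter's formula, the matrices $X$ with $e^{tX}\in\mathcal S$ for all $t\ge0$ form a convex cone. The matrix $X_1+X_2$ is diagonalizable with imaginary spectrum, so its flow returns arbitrarily close to $I$ at arbitrarily large times. Thus the cone contains $-(X_1+X_2)$, and hence $-X_1$ and $-X_2$.

It follows that $\mathcal S$ contains the connected group whose Lie algebra is generated by $X_1,X_2$. Commutation with $[X_1,X_2]$ multiplies the $r$-th block of $X_1$ by $2\lambda_r$, and that of $X_2$ by $-2\lambda_r$. The $\lambda_r$ are distinct, so by Vandermonde's determinant the algebra contains each block separately. Consequently

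$$\mathcal S=SL(2,\mathbb R)^d,\tag{6}$$

and $J$ is contractible. ∎

In a two-player zero-sum game, $M=-H_1BH_2B^\top$, where $B$ is the payoff matrix restricted to $E_1\times E_2$. At a regular saddle point this matrix has negative eigenvalues, so the only condition is that they be simple.

**4°.** Let at least three players mix. Call $J$ **irreducible** if the matrices $P_iJ$ have no common invariant subspace other than $0$ and $E$.

**Lemma 2.** *Among matrices with three or more diagonal blocks, all zero, those that are invertible and reducible have measure zero.*

*Proof.* Let $W$ be a proper nonzero invariant subspace. Then $JW=W$, so $P_iW=P_iJW\subset W$ and $W=\bigoplus W_i$ with $W_i\subset E_i$. Put $e_i=\dim W_i$, $f_i=d_i-e_i$, $e=\sum e_i$, $f=\sum f_i$.

Since $J$ maps $W_i$ injectively into $\bigoplus_{j\ne i}W_j$, we have $e_i\le e/2$. The same argument on $E/W$ gives $f_i\le f/2$. Hence $2\sum e_if_i\le ef$. Equality would force $e_i=e/2$ whenever $f_i>0$, and $f_i=f/2$ whenever $e_i>0$. Then every $e_i$ would equal $e/2$, which is impossible with three blocks.

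The inclusions $J_{ij}W_j\subset W_i$ impose $ef-\sum e_if_i$ independent linear conditions on $J$. The subspaces $W_i$ depend on $\sum e_if_i$ parameters, which is strictly fewer. ∎

The next theorem shows that one opposed pair suffices, however unstable the interaction of the other players may be.

**Theorem 3.** *A regular equilibrium with irreducible $J$ and at least one opposed pair is stabilizable. Moreover, $u\rightsquigarrow u'$ for all $u\ne0$ and all $u'$.*

*Proof.* Let the pair be $1,2$. Put $E_0=E_1\oplus E_2$, and let $J_0$ be the corresponding block of $J$, which is invertible. Set

$$w(u)=J_0^{-1}(P_1+P_2)Ju .$$

The map $w$ is the identity on $E_0$. Moves of the pair leave the other players fixed and act on $w$ as in 3°. Let $D$ be the set of $u$ for which $w(u)$ has a nonzero component in every mode.

Call a subspace $W\supset E_0$ *free* if $u\rightsquigarrow u+e$ for all $u\in D$ and $e\in W$. By (6), $E_0$ is free. We show that if $W$ is free, so is $W+P_lJW$.

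Let $u\in D$, $e,e''\in W$, and let $\tau$ be large. Pass to $u+\tau e+e'$, where $e'\in E_0$, $|e'|\le1$. A move of player $l$ of length $1/\tau$ then gives

$$u_\tau=u+\tau e+e'+P_lJe+\tau^{-1}P_lJ(u+e').$$

The map $e'\mapsto w(u_\tau)$ is affine with linear part $I+O(1/\tau)$. We may therefore choose $e'$ so that $u_\tau\in D$. Using freeness again,

$$u_\tau\rightsquigarrow u_\tau-\tau e-e'+e''=u+P_lJe+e''+O(1/\tau).$$

Letting $\tau\to\infty$ proves the assertion. By irreducibility, $E$ itself is free.

It remains to enter $D$ from an arbitrary $u\ne0$. The points obtained from $u$ by moves span an invariant subspace, hence all of $E$. So for each mode, some sequence of moves makes the component of $w$ in that mode nonzero. Concatenate these sequences and treat all lengths as variables. Each component is then a polynomial in the lengths that does not vanish identically. For generic positive lengths none of them vanishes. ∎

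**5°.** Let every mixing player use exactly two actions, so that the $J_{ij}$ are numbers. We speak of **strategic complements** if there are signs $\sigma_i=\pm1$ with $\sigma_i\sigma_jJ_{ij}>0$ for all $i\ne j$.

**Theorem 4.** *Let the equilibrium be regular, with at least two mixing players, each using two actions. Suppose that $J_{ij}\ne0$ and $J_{ij}J_{jl}J_{li}\ne J_{il}J_{lj}J_{ji}$ for distinct indices. Then the equilibrium is stabilizable if and only if it is not a case of strategic complements.*

*Proof.* We may change the signs of the coordinates. If all off-diagonal entries are positive, moves from the positive orthant never decrease a coordinate, so $J$ is not contractible.

Suppose the entries cannot all be made positive. The matrix $J$ is irreducible: as in Lemma 2, a nonzero invariant subspace contains a coordinate vector, and then it contains all of them. If $J_{ij}J_{ji}<0$ for some pair, Theorem 2 or 3 applies.

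Otherwise the signs of $J$ are symmetric. Make all $J_{1j}$ negative. Some $J_{jl}$ with $j,l\ne1$ is then negative, since otherwise reversing the first coordinate would make all entries positive. We may thus assume that all six entries among players $1,2,3$ are negative.

Their block $J_0$ has negative determinant. While the other players rest, the vector $g=((Ju)_1,(Ju)_2,(Ju)_3)$ therefore determines $u$. Let $e_1,e_2,e_3$ be the coordinate vectors. A move of $i\le3$ adds $tg_iJ_0e_i$ to $g$.

First, from any $g\ne0$ we can approach a nonzero point of a coordinate axis. By symmetry let $g_1>0$. A long move of player 1 makes $g_2$ and $g_3$ negative. Player 2 then moves until $g_3$ is just below zero, and player 3 moves until $g_2=0$. These two moves increase $g_1$. In the limit we obtain $\gamma e_1$ with $\gamma>0$.

Next, for $\{i,j,l\}=\{1,2,3\}$ and $\gamma\ne0$,

$$\gamma e_i\rightsquigarrow\gamma e_i+tJ_0e_j\qquad\text{for every real }t.\tag{7}$$

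Indeed, let $\gamma>0$. A short move of $i$ makes $g_j$ and $g_l$ slightly negative. If desired, a move of $l$ then makes $g_j$ slightly positive, with a small displacement. Player $j$ can thus be sent any distance in either direction.

Taking $t=-\gamma/J_{ij}$ in (7) gives $\gamma e_i\rightsquigarrow-\gamma(J_{lj}/J_{ij})e_l$. Passing around the three axes in the two possible orders multiplies $\gamma$ by $-\rho$ or by $-1/\rho$, where

$$\rho=\frac{J_{12}J_{23}J_{31}}{J_{13}J_{32}J_{21}}>0,\qquad\rho\ne1 .$$

Hence $g\rightsquigarrow0$.

Now let $r>3$. The passage (7) adds $t$ to $u_j$, and $J_{rj}\ne0$. For large $|t|$ it gives $(Ju)_r$ whichever sign we wish, so player $r$ can then move to $u_r=0$. If $|t|$ is large enough, $g$ is still nonzero afterwards. Do this for every $r>3$, and finally send $g$ to zero. This gives $u\rightsquigarrow0$.

If initially $g=0$ and $u\ne0$, then $(Ju)_r\ne0$ for some $r>3$, and a move of $r$ makes $g\ne0$. ∎

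**Remark.** The condition on triples cannot simply be omitted. If $J$ is symmetric, the indefinite form $u^\top Ju$ never decreases under moves.

**6°.** Let the payoffs be independent standard normal variables. In this section the positive constants $C,c$ depend only on $m$. We count equilibria by the method of McLennan [13].

Fix supports $S_i$ with $K$ mixing players, and put $n=\sum d_i\le mK$. Replace $x_i$ by $\xi_i=x_i/|x_i|$, which ranges over the positive part of the unit sphere of $\mathbb R^{S_i}$, and extend $v_i$ multilinearly. The indifference equations are $Q_iv_i(\xi)=0$. Let $G$ be their Jacobian in orthonormal bases.

The tensor $\bigotimes_{j\ne i}\xi_j$ and its derivatives along orthonormal tangent vectors form an orthonormal system. Hence, at a fixed $\xi$, the $v_i(\xi)$ are independent standard normal vectors. The matrix $G$ is independent of them, has zero diagonal blocks, and has independent standard normal entries elsewhere. For a nonnegative weight $\varphi$, the Kac–Rice formula ([14]) for the sum over nondegenerate solutions reads

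$$\mathbf E\sum_\xi\varphi=(2\pi)^{-n/2}\int\mathbf E\big[\,|\det G|\,\varphi\ \big|\ Q_iv_i(\xi)=0\text{ for all }i\big]\,d\xi.\tag{8}$$

Consider a property of $(\xi,G)$ whose probability is at most $\delta$ for every choice of supports and every $\xi$. There are at most $N^K2^{mK}m^{N-K}$ choices of supports. Each of the $N-K$ pure players is at a best reply with probability $1/m$, independently. The domain of integration has volume at most $C^K$, and $\mathbf E(\det G)^2\le n!$. By the Cauchy–Schwarz inequality,

$$\mathbf E\,\#\{\text{equilibria with $K$ mixing players and this property}\}\le N^{CK}\sqrt\delta.\tag{9}$$

*Proof of Theorem 1(b).* At a solution, $J_{ij}=H_i'G_{ij}L_j$. Here $H_i'$ is a positive multiple of $H_i$, and $L_j$ is the derivative of $x_j\mapsto\xi_j$. Both are invertible and depend only on $\xi$. By Lemma 2 and (8), almost surely every equilibrium with $K\ge3$ has irreducible $J$.

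Let $d_i=d_j\ge1$. Singular value decompositions of $L_iH_i'$ and $L_jH_j'$ show that $J_{ij}J_{ji}$ is similar to

$$\Sigma_i\,G'\,\Sigma_j\,G'',$$

where $\Sigma_i,\Sigma_j$ are positive diagonal matrices and $G',G''$ are orthogonal transforms of $G_{ij},G_{ji}$. With probability at least $c$, uniformly in $\xi$, all minors of $G'$ and of $-G''$ are positive. All minors of $-\Sigma_iG'\Sigma_jG''$ are then positive. By the Gantmacher–Krein theorem [15], such a matrix has positive simple eigenvalues. So the pair is opposed.

These events are independent for different pairs, and at least $K/m$ of the mixing players have the same $d_i$. The probability that there is no opposed pair is therefore at most $Ce^{-cK^2}$. The sum of the bounds (9) over $K\ge C_0\log N$ tends to zero if $C_0$ is large. Theorem 3 completes the proof. ∎

We shall twice use the following fact. If $V,V'$ are jointly Gaussian standard normal vectors in $\mathbb R^m$ with cross-covariance $\rho I$, $0\le\rho\le2/\sqrt5$, then

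$$\mathbf P(\arg\max V=s,\ \arg\max V'=s')\le\theta/m\tag{10}$$

for all $s,s'$, with some $\theta=\theta(m)<1$. This follows from positivity of the joint density and compactness of the range of $\rho$.

A **line** of player $i$ is a set of $m$ pure profiles differing only in his action. It carries his payoff vector, and the vectors of different lines are independent.

*Proof of Theorem 1(c), (d).* By (9) and Markov's inequality, with probability tending to one there are at most $\exp(C\log^2N)$ equilibria with $K<C_0\log N$. We need lower bounds. Take $K=\lfloor N^{1/3}\rfloor$ for (c), and $K=\lfloor\frac12\log_2N\rfloor$ for (d).

In a Gaussian game of $K$ players, call an equilibrium *marked* if everybody uses exactly actions 1 and 2, with probabilities in $[\frac13,\frac23]$. For (d), require also that $J_{ij}>0$ for $i\ne j$ in the coordinates $x_i(1)$. With suitably oriented bases this means $G_{ij}>0$. Let $\pi_K$ be the probability that a marked equilibrium exists.

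The determinant of $G$ is affine in each of $G_{12},G_{23},\dots,G_{K1}$, and their product has coefficient $\pm1$. For a normal or half-normal variable $Z$ we have $\mathbf E|\lambda Z+\mu|\ge c|\lambda|$. Applying this $K$ times gives $\mathbf E|\det G|\ge c^K$, also conditionally on all off-diagonal entries being positive.

By (8), the expected number of marked equilibria is at least $c^K$ in case (c), and at least $c^K2^{-K^2}$ in case (d). By Bézout's theorem their number is almost surely at most $K^K$. Hence

$$\pi_K\ge(c/K)^K\ \text{ in case (c)},\qquad\pi_K\ge(c\,2^{-K}/K)^K\ \text{ in case (d)}.\tag{11}$$

Return to $N$ players. Let $I$ be a set of $K$ players, and $b$ a pure profile of the others. In the resulting subgame select a marked equilibrium, if there is one, by a rule depending only on that subgame. Let $Y_{I,b}$ be the event that it exists and that all players outside $I$ are at best replies to it. Then $\mathbf P(Y_{I,b})=\pi_Km^{K-N}$. The number $X$ of these events that occur counts distinct equilibria, and $\mathbf EX=\binom NK\pi_K$.

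If $b$ and $b'$ differ in at least two coordinates outside $I\cup I'$, then $Y_{I,b}$ and $Y_{I',b'}$ involve different lines and are independent. For given $(I,b)$ there remain at most $(mN)^{K+1}$ other pairs $(I',b')$.

For such a pair, condition on the payoffs of the players in $I\cup I'$. This fixes the two selected profiles $\xi,\xi'$. For $l\notin I\cup I'$, the vectors $v_l(\xi)$ and $v_l(\xi')$ have correlation $\prod_{j\ne l}\langle\xi_j,\xi_j'\rangle$. If $I\ne I'$, this is at most $2/\sqrt5$. If $I=I'$, it is zero for all but one $l$. By (10), both events occur with probability at most $(\theta/m)^{N-2K-1}$. Therefore

$$\operatorname{Var}X\le\mathbf EX\,\big(1+(mN)^{K+1}m^{K+1}\theta^{N-2K-1}/\pi_K\big)=(1+o(1))\,\mathbf EX .$$

By (11), $\mathbf EX\ge(cN/K^2)^K$ in case (c), and $\mathbf EX\ge(c\sqrt N/K^2)^K$ in case (d). In both cases $X\ge\frac12\mathbf EX$ with probability tending to one. The first bound proves (c). In case (d) we obtain an equilibrium with positive off-diagonal entries of $J$. As in 5°, it is not stabilizable. ∎

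**7°.** We turn to the nonlinear method far from equilibrium. An interior strategy $x_i$ is described by its **score** $y_i=\log x_i$ in the space $\mathcal Y=\mathbb R^m/\mathbb R(1,\dots,1)$. A **move** now means

$$y_i\mapsto y_i+tv_i(x),\qquad t\ge0,\tag{12}$$

with the other players at rest. Since $v_i$ does not depend on $x_i$, the inverse of this map is a move of the game $-v$.

Suppose finitely many moves lead from the uniform profile into an open set. For small $h$, each of them can be divided exactly into steps of lengths in $[h/2,h]$. If the resting players are given steps $\varepsilon h$, Gronwall's inequality shows that the endpoint changes by $O(\varepsilon)$, uniformly in $h$. It is therefore enough to prove accessibility by moves.

Fix a pure profile $a$, and put

$$\Gamma_i=\{y\in\mathcal Y:\ y(a_i)>y(s)\text{ for all }s\ne a_i\}.$$

Call vectors $V_0,\dots,V_{m-1}\in\mathcal Y$ **adjusting** for $i$ if $-V_1,\dots,-V_{m-1}$ lie in $\Gamma_i$ and form a basis in which $V_0$ has positive coordinates. This is a nonempty open condition, and it implies $V_0\in\Gamma_i$.

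For such vectors, every $w\in\Gamma_i$ can be written as

$$w=\sum_{r=0}^{m-1}\tau_rV_r,\qquad\tau_r>0,\quad\text{with all partial sums in }\Gamma_i.\tag{13}$$

Indeed, for large $\tau_0$ the vector $\tau_0V_0-w$ has positive coordinates $\tau_r$ in the basis $(-V_r)$. The partial sums are $w+\sum_{r>j}\tau_r(-V_r)$, which lie in $\Gamma_i$.

Let $A,B$ be a partition of the players, and $p$ a pure profile. Consider a list in which each member of $A$ occurs once and each member of $B$ occurs $m$ times. To an occurrence of $i$ attach the vector $v_i(q)$, where in the profile $q$ the players who have occurred earlier follow $a$ and the rest follow $p$. Call the list a **route of type $(A,B)$ from $p$ to $a$** if the vector of each $i\in A$ lies in $\Gamma_i$, and the vectors of each $i\in B$, in their order, are adjusting.

**Lemma 3.** *Suppose $v$ has a route of type $(A,B)$ from $p$ to $a$, and $-v$ has a route of type $(B,A)$ from $p'$ to $a$. Then every interior profile $x$ sufficiently near $p$ can be taken by finitely many moves of $v$ to every interior profile $x'$ sufficiently near $p'$.*

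*Proof.* Recompute the attached vectors with $x$ in place of $p$ and $x'$ in place of $p'$. The conditions on them are open and still hold. Each player $i$ occurs once in one route, with a vector $w_i\in\Gamma_i$, and $m$ times in the other, with adjusting vectors $V_{i,r}$. Write $w_i=\sum_r\tau_{i,r}V_{i,r}$ as in (13).

Perform the first list as moves of $v$ from $x$, and the second as moves of $-v$ from $x'$. Give the single move of player $i$ the length $R$. Give his other moves the lengths $R\tau_{i,0}$ and $R\tau_{i,r}+\sigma_{i,r}$ for $1\le r<m$. Here $R$ is large and $\sigma$ ranges over a fixed ball.

By induction along either list, a player who has already moved has score $Rz+O(1)$, where $z\in\Gamma_i$ is $w_i$ or a partial sum in (13). His strategy is therefore within $O(e^{-cR})$ of $a_i$, for some $c>0$. So the direction of the next move differs from the attached vector by $O(e^{-cR})$, which changes a score by $O(Re^{-cR})$. All these estimates are uniform in $\sigma$.

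In the difference of the two final scores of player $i$, the terms $Rw_i$ cancel. What remains is

$$y_i-y_i'\pm\sum_{r=1}^{m-1}\sigma_{i,r}V_{i,r}+o(1),$$

with the plus sign for $i\in B$. Taken over all $i$, this is an invertible affine function of $\sigma$ plus a uniformly small continuous error. Center the ball at the zero of the affine function. For large $R$, Brouwer's theorem gives a $\sigma$ for which the final scores coincide.

The first sequence of moves, followed by the inverse of the second, leads from $x$ to $x'$. ∎

**8°.** Let the game again be Gaussian. Its **best-reply graph** has an arrow from a pure profile to each different profile obtained when one player changes to his best reply. We use the following consequence of the connectivity theorem of Johnston, Savery, Scott and Tarbush [9]:

*For fixed $m$, with probability tending to one, every vertex that can be reached from more than $\sqrt N$ vertices can be reached from every vertex that is not a pure equilibrium.*

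This applies to both $v$ and $-v$.

**Lemma 4.** *With probability tending to one there are routes as in Lemma 3 such that $p$ and $p'$ can be reached from at least $N/20$ vertices in the best-reply graphs of $v$ and $-v$, respectively.*

*Proof.* Let $A$ consist of the first $\lfloor N/2\rfloor$ players, and $B$ of the rest. In a *sweep* of a group, its members change to best replies one after another, in increasing order.

Fix $\ell$. Let $\mathcal A$ be the set of the $L=m^\ell$ profiles of $A$ in which all but the last $\ell$ players use action 1. For $\alpha\in\mathcal A$, call $(\alpha,a)$ a *match* if both of the following sweeps end at $a$:

- the sweep of $A$ in the game $v$, starting from $(\alpha,a_B)$;
- the sweep of $B$ in the game $-v$, starting from $(a_A,1,\dots,1)$.

This prescribes the best or the worst action on one specified line of each player. It has probability $m^{-N}$, so the expected number of matches is $L$.

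We first show that a match is likely to exist. The sweeps of $B$ for different $a_A$ use different lines. Their results $a_B$ are independent and uniform. The expected number of distinct results is at least $(1-e^{-1})m^{|A|}$. By the bounded differences inequality, with probability tending to one there are at least $\frac12m^{|A|}$ of them.

Condition on the payoffs of $B$, and for each result $a_B$ fix one $a_A$ producing it. Sweeps of $A$ from two different $\alpha$ use different lines for the first $|A|-\ell$ players. So the probability that some $\alpha$ gives a match with this $a$ is at least

$$Lm^{-|A|}-L^2m^{\ell-2|A|}\ge\tfrac12Lm^{-|A|}$$

for large $N$. These events are independent for different $a_B$. Hence a match exists with probability at least $1-e^{-L/4}-o(1)$.

Next we show that a match is likely to give routes. Divide each of $A$ and $B$ into a first and a second half. For given $\alpha$, all but a fraction $o(1)$ of the profiles $a$ require at least $N/20$ players of each of the four halves to change their actions in the sweeps. Condition on such a pair $(\alpha,a)$ being a match.

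Let $p$ be the profile after the first half of $A$ has moved. It can be reached from at least $N/20$ vertices. The rest of the sweep passes through at least $N/20$ profiles, which differ in the actions of the second half of $A$.

Let $i$ be outside this second half, so that $p_i=a_i$. His lines through these profiles are distinct, and at most one of them is affected by the conditioning. Divide the others into consecutive groups of $m$. Each group is adjusting with a fixed positive probability, independently. Except with probability $O(Ne^{-cN})$, every such $i$ has an adjusting group.

List the second half of $A$ in order. Insert each $i\in B$ at the $m$ places of his adjusting group. Insert each member of the first half of $A$ at the first place of his group. The insertions do not alter the profiles $q$, so we obtain a route of type $(A,B)$ from $p$ to $a$. The same construction in $-v$ gives the second route.

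Thus the expected number of matches that fail to give the routes is $L\cdot o(1)$. Let $N\to\infty$ and then $\ell\to\infty$. ∎

*Proof of Theorem 1(a).* Suppose a set of interior profiles is invariant under moves and accumulates at $x$. If player $i$ has a unique best reply $s$ at $x$, long moves show that the set also accumulates at $(s,x_{-i})$. In particular, accumulation passes along the arrows of the best-reply graph.

Let $\mathcal O$ be the set of profiles obtained by moves from the uniform profile. For an equilibrium $x^*$ and an open neighborhood $U$, let $\mathcal O'$ be the set of interior profiles from which moves lead into $U$. It is open and invariant under moves of $-v$. We prove that, with probability tending to one:

(i) $\mathcal O$ accumulates at a pure profile that is not an equilibrium of $v$;

(ii) for all $x^*$ and $U$, the set $\mathcal O'$ accumulates at a pure profile that is not an equilibrium of $-v$.

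Given these, [9] and Lemma 4 show that $\mathcal O$ accumulates at $p$ and $\mathcal O'$ at $p'$. Lemma 3 then joins them, which proves (a).

For (i), let players $1,\dots,N$ change in turn from the uniform strategy to their best replies, which are almost surely unique. The set $\mathcal O$ accumulates at the resulting pure profile. For a given pure $b$, the payoff vectors of player $i$ at $(b_1,\dots,b_{i-1},\text{uniform},\dots,\text{uniform})$ and at $b$ have correlation $m^{-(N-i)/2}$. By (10), the probability that the result is $b$ and that $b$ is an equilibrium is at most $\theta^{N-1}m^{-N}$. Summation over $b$ proves (i).

For (ii), we first find a player who uses the same action in all pure equilibria of $-v$. Their expected number is 1, so there are more than $r_0$ of them with probability at most $1/r_0$. Distinct pure equilibria almost surely lie on no common line. Hence $r$ given distinct profiles are all equilibria with probability at most $m^{-rN}$. The expected number of $r$-tuples of distinct equilibria that agree in no coordinate is therefore at most $(1-m^{1-r})^N$. Letting $N\to\infty$ and then $r_0\to\infty$ shows that such a player $j$ exists with probability tending to one.

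It now suffices to show that $\mathcal O'$ accumulates at two pure profiles with different actions of $j$.

Suppose $\mathcal O'$ accumulates at some profile in which $j$ uses the pure action $s$. Starting from a nearby point of $\mathcal O'$, make long moves of $-v$ for all the other players in turn. Ties are nowhere dense and $\mathcal O'$ is open, so arbitrarily small perturbations remove them. There are finitely many pure profiles, so $\mathcal O'$ accumulates at one in which $j$ uses $s$. It remains to find two such actions $s$.

If $j$ does not mix at $x^*$, one of them is his action at $x^*$. Another is his unique worst action at a generic interior point near $x^*$, to which a long move of $-v$ takes him. These two actions differ by regularity.

If $j$ mixes, take any $s\in S_j$. Since $J$ is invertible, there is a point $x\in U$ with the supports of $x^*$ at which $s$ is strictly the worst action in $S_j$. Moves extend continuously to the boundary, so the closure of $\mathcal O'$ is invariant under moves of $-v$. It contains $x$, and hence also the limit $(s,x_{-j})$ of long moves of $j$. As $|S_j|\ge2$, this proves (ii) and completes the proof of Theorem 1. ∎

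**Remark.** The indices of the equilibria of a generic game are $\pm1$ and sum to 1. By Theorem 1(b) and (c), with probability tending to one, all but a vanishing fraction of the equilibria of index $-1$ are stabilizable. Such equilibria are not asymptotically stable for any of the continuous autonomous dynamics considered in [16]. The rule in Lemma 1 lies outside that class, since it observes the state at intervals and switches among finitely many programs of steps.
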